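# SHARP CONDITIONS AND RATES FOR THE SIMULATION-BASED PROXIMAL ITERATION FOR SINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

We study the proximal iteration with quadratic regularization for a consistent singular system $Ax=b$, when $A$ and $b$ are replaced at step $k$ by simulation-based estimates. Wang and Bertsekas proved that its residuals converge to zero almost surely, under a condition that for averages of i.i.d. samples requires a finite moment of order greater than 4. We show that a moment of order $4/3$ suffices. This is exact: every integrable symmetric distribution without such a moment yields a $2\times2$ example with unbounded residuals. For arbitrary estimates, errors of order $o(k^{-1/4})$ suffice, while errors of order $O(k^{-1/4})$ do not. For averages of i.i.d. samples, the residuals are almost surely $o(k^{2/p-3/2})$ under a finite moment of order $p\in[4/3,2)$, and $O(k^{-1/2}\log\log k)$ under finite variance. Neither the exponent in the first rate nor the order of the second can be improved in general. In the finite variance case we also give a necessary and sufficient condition for convergence of the iterates, and an iterated logarithm bound on their growth, whose constant is attained under an independence and nondegeneracy condition.

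*Keywords and phrases:* Singular system, proximal method, simulation, heavy tails, law of the iterated logarithm.

## 1. Introduction

Let $A$ be a singular $n\times n$ real matrix, and suppose that the system

$$Ax=b$$

has a solution. In large-scale least squares and approximate dynamic programming, $A$ and $b$ are often known only through estimates $A_k$ and $b_k$ that improve as a simulation proceeds. Our subject is the proximal iteration

$$x_{k+1}=x_k-(A_k'\Sigma^{-1}A_k+\beta I)^{-1}A_k'\Sigma^{-1}(A_kx_k-b_k),\qquad k=1,2,\dots,\tag{1}$$

where $\beta>0$ and the symmetric positive definite matrix $\Sigma$ are fixed, and $x_1$ is arbitrary. The principal case is that of sample averages,

$$A_k=\frac1k\sum_{t=1}^kW_t,\qquad b_k=\frac1k\sum_{t=1}^kv_t.\tag{2}$$

Simulation noise can destroy the convergence of iterative methods for singular systems, and Wang and Bertsekas [WB14] gave damping schemes that restore it. In [WB13, Prop. 9] they showed that iteration (1) needs no damping: the residuals $Ax_k-b$ and $A_kx_k-b_k$ converge to 0 with probability 1. Their hypotheses are almost sure convergence of the estimates and the bound

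$$\mathbf E\{\|A_k-A\|^{2q}+\|b_k-b\|^{2q}\}=O(k^{-q})\tag{3}$$

for some $q>2$, with the same bound for the error in the matrix that multiplies $A_kx_k-b_k$ in (1). For i.i.d. samples, this requires a finite moment of order greater than 4. They also showed that $\{x_k\}$ may diverge when the errors are chosen in response to the iterates, and they observed divergence numerically for Gaussian samples.

To our knowledge, this remains the best available result for iteration (1). Related work treats other settings. Bertsekas [Ber11] considers singular projected equations whose estimates preserve the nullspace. Wang and Zhang [WZ24] analyze temporal difference learning with linearly dependent features, which uses single samples and diminishing stepsizes. Harrach, Jahn, and Potthast [HJP20] regularize inverse problems with averaged data, but with an exactly known operator.

In this paper we determine how accurate the estimates must be for the residuals of (1) to converge, and how fast the residuals then converge.

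(a) For arbitrary convergent estimates, we give a pathwise sufficient condition, which is exact among conditions on the error sizes with a monotone bound on $\|A_k-A\|$. Errors of order $o(k^{-1/4})$ suffice, and errors of order $O(k^{-1/4})$ do not. Condition (3) suffices for every $q>1$, but not for $q=1$.

(b) For averages of i.i.d. samples, the exact moment threshold is $4/3$. With a finite moment of order $p\in[4/3,2)$ the residuals are $o(k^{2/p-3/2})$, and this rate may fail whenever that moment is infinite.

(c) For averages of i.i.d. samples with finite variance, the residuals are $O(k^{-1/2}\log\log k)$, and this order is attained. The iterates are $O(\sqrt{\log\log k})$, with an explicit constant. They converge with probability 1 or diverge with probability 1, according to an algebraic criterion.

Sharpness of the conditions and rates is meant in the worst case: particular systems may behave better.

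Section 2 treats general estimates, and Section 3 treats sample averages. Section 4 contains the examples and lower bounds, and Section 5 summarizes the results.

Our notation is as follows. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbf N(M)$, $\mathbf R(M)$, and $M^\dagger$ for the nullspace, range, and pseudoinverse of $M$, and "w.p.1" for "with probability 1." In almost sure statements, the constants in $O(\cdot)$ may depend on the sample path. We write $\tilde O(k^{-a})$ for a term that is $O(k^{-a}(\log k)^m)$ for some $m$. We let

$$\ell_k=\log\log(k+15),\qquad I_j=\{2^j,\dots,2^{j+1}-1\}.$$

For the classical theorems of probability that we invoke by name, see [Kal02].

## 2. Convergence for general estimates

The arguments of this section are pathwise versions of those of [WB13, Section 4], where the nullspace decomposition and a form of Lemma 1 also appear.

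**2.1. Normalization and decomposition.** Multiplying $A$, $b$, their estimates, and the samples on the left by $(\beta\Sigma)^{-1/2}$ turns (1) into the same iteration with $\beta=1$ and $\Sigma=I$. The iterates and the solution set are unchanged, while errors and residuals change by bounded factors. *We therefore assume from now on that $\beta=1$ and $\Sigma=I$.* Reversing this step transfers our examples to any $\beta$ and $\Sigma$.

Let $x^*$ be the solution of minimum norm. Let the columns of $U$, $V$, and $Q$ be orthonormal bases of $\mathbf N(A)$, $\mathbf N(A)^\perp$, and $\mathbf N(A')$, respectively. Define

$$E_k=A_k-A,\qquad c_k=b_k-A_kx^*=(b_k-b)-E_kx^*,$$

$$u_k=x_k-x^*,\qquad y_k=U'u_k,\qquad z_k=V'u_k.$$

Then iteration (1) is equivalent to

$$u_{k+1}=u_k-A_k'r_k,\qquad r_k=A_ku_{k+1}-c_k.\tag{4}$$

**Lemma 1.** *If $w^+=w-B'(Bw^+-c)$, then*

$$\|w^+\|^2+2(Bw^+)'(Bw^+-c)\le\|w\|^2.$$

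*In particular, $\|w^+\|^2\le\|w\|^2+\frac12\|c\|^2$.*

*Proof.* Expand the squared norm of $w=w^++B'(Bw^+-c)$ and drop the last square. Then use $2a'(a-c)\ge-\frac12\|c\|^2$. □

**Lemma 2.** *Let $A_k\to A$, and let $h_k>0$ satisfy $h_{k+1}/h_k\to1$. If*

$$\|E_k\|(\|u_k\|+\|u_{k+1}\|)+\|c_k\|=O(h_k),$$

*then $z_k$, $Ax_k-b$, and $A_kx_k-b_k$ are $O(h_k)$. The same holds with $o$ in place of $O$.*

*Proof.* Multiplying (4) by $V'$ and using $A_k'A_k=A'A+A'E_k+E_k'A_k$, we get

$$(I+V'A'AV)z_{k+1}=z_k+O(\|E_k\|\|u_{k+1}\|+\|c_k\|).$$

Since $AV$ has full column rank, $\theta=\|(I+V'A'AV)^{-1}\|<1$. (If $A=0$, there is no component $z_k$.) Hence

$$\|z_{k+1}\|/h_{k+1}\le(\theta+o(1))\|z_k\|/h_k+O(1),$$

with $o(1)$ as the last term in the second case. This gives the bound on $z_k$. Finally, $Ax_k-b=AVz_k$ and $A_kx_k-b_k=AVz_k+E_ku_k-c_k$. □

**2.2. Convergence of residuals.** Our first criterion makes no probabilistic assumption. It involves the accumulated error

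$$H_k=\Big(1+\sum_{t=1}^k\|c_t\|^2\Big)^{1/2}.$$

**Proposition 1 (Pathwise Criterion).** *Let $A_k\to A$ and $b_k\to b$. Then $\|u_k\|+\|u_{k+1}\|=O(H_k)$. If*

$$\|A_k-A\|\,H_k\to0,\tag{5}$$

*then $Ax_k-b\to0$ and $A_kx_k-b_k\to0$. Condition (5) holds if $A_k-A$ and $b_k-b$ are $o(k^{-1/4})$.*

*Proof.* Apply Lemma 1 to (4) and sum, to obtain the first claim. Lemma 2 with $h_k=1$ gives the second. Under the last hypothesis, $c_k=o(k^{-1/4})$, so $H_k=o(k^{1/4})$. □

Condition (5) also allows a solution to be recovered. If $\Pi_k-VV'=O(\|E_k\|)$, as for the truncated singular value estimate of [WB13, Prop. 14], then

$$\Pi_kx_k-x^*=Vz_k+(\Pi_k-VV')x_k\to0.$$

**Proposition 2 (Moment Condition on the Estimates).** *If (3) holds for some $q>1$, then $Ax_k-b\to0$ and $A_kx_k-b_k\to0$ w.p.1.*

*Proof.* Choose $\delta>0$ with $q(1-2\delta)>1$. The expected values of $(k^\delta\|E_k\|)^{2q}$ and $(k^\delta\|c_k\|)^{2q}$ are summable over large $k$, so $E_k$ and $c_k$ are $o(k^{-\delta})$ w.p.1. Since $\mathbf E\|c_t\|^2=O(1/t)$, we also have $\sum_tt^{-\delta}\|c_t\|^2<\infty$ w.p.1. Thus $H_k^2=O(k^\delta)$, and (5) holds. □

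## 3. Sample average estimates

In this section we make the following assumption.

**Assumption 1.** *The estimates are given by (2), where the pairs $(W_t,v_t)$ are i.i.d. copies of an integrable pair $(W,v)$ with mean $(A,b)$.*

No independence between $W$ and $v$, or among their entries, is required.

**3.1. Samples with infinite variance.** The next proposition is shown to be sharp in Section 4.2.

**Proposition 3 (Convergence under a Moment of Order 4/3).** *Let Assumption 1 hold, and let $\mathbf E\{\|W\|^p+\|v\|^p\}<\infty$ for some $p\in[4/3,2)$. Then w.p.1,*

$$\|Ax_k-b\|+\|A_kx_k-b_k\|=o(k^{2/p-3/2}).$$

*In particular, both residuals converge to 0 if $p=4/3$.*

*Proof.* By the Marcinkiewicz–Zygmund strong law, averages of i.i.d. zero-mean variables with a finite moment of order $p\in[1,2)$ are $o(k^{1/p-1})$ w.p.1. This applies to $E_k$ and $c_k$, so $H_k=o(k^{1/p-1/2})$. Now use Prop. 1 and Lemma 2 with $h_k=k^{2/p-3/2}$. □

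**3.2. Samples with finite variance.** When the variance is finite, $H_k$ is typically of order $\sqrt{\log k}$, which greatly overstates the size of the iterates. Their true behavior is governed by the zero-mean variables

$$D=Q'WU,\qquad d=Q'(v-Wx^*),$$

whose sample averages are $D_k=Q'E_kU$ and $d_k=Q'c_k$. Let $\sigma^2$ be the largest eigenvalue of $\mathbf E\{dd'\}$.

**Proposition 4 (Rates under Finite Variance).** *Let Assumption 1 hold, and let $\mathbf E\{\|W\|^2+\|v\|^2\}<\infty$. Then w.p.1,*

$$\limsup_{k\to\infty}\frac{\|x_k\|}{\sqrt{\log\log k}}\le2\sigma,\qquad\|Ax_k-b\|+\|A_kx_k-b_k\|=O\Big(\frac{\log\log k}{\sqrt k}\Big).$$

The proof has three steps. First, $y_k$ follows the proximal iteration for the pure noise system $D_ky=d_k$, up to summable errors. Second, we bound the noise received over the last $\delta\log\log k$ doublings of time. Third, the matrices $D_k$ erase what was received earlier. Lemmas 3 and 5 assume the hypotheses of Prop. 4.

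**Lemma 3.** *W.p.1, $z_k\to0$, and there are vectors $\hat y_k$ and $\rho_k$ such that $\hat y_k-y_k\to0$, $\sum_k\|\rho_k\|<\infty$, and*

$$\hat y_{k+1}=\hat y_k-D_k'(D_k\hat y_{k+1}-d_k)+\rho_k.\tag{6}$$

*Proof.* By the law of the iterated logarithm, $E_k$ and $c_k$ are $O(\sqrt{\ell_k/k})$. Proposition 1 and Lemma 2 then give $u_k=\tilde O(1)$ and $z_k=\tilde O(k^{-1/2})$, and hence $r_k=\tilde O(k^{-1/2})$.

Let $\chi_k=(A^\dagger)'u_k$. Since $(A^\dagger)'U=0$, we have $\chi_k=\tilde O(k^{-1/2})$. Multiplying (4) by $(A^\dagger)'$ and using $(A^\dagger)'A'=I-QQ'$, we obtain

$$(I-QQ')r_k=-(\chi_{k+1}-\chi_k)+\tilde O(k^{-1}).$$

Since $Q'A=0$, we also have

$$Q'r_k=D_ky_{k+1}-d_k+Q'E_kVz_{k+1}=D_ky_{k+1}-d_k+\tilde O(k^{-1}).$$

Substituting these two relations in $y_{k+1}-y_k=-U'E_k'r_k$ gives

$$y_{k+1}-y_k=-D_k'(D_ky_{k+1}-d_k)+U'E_k'(\chi_{k+1}-\chi_k)+\tilde O(k^{-3/2}).$$

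We remove the middle term by summation by parts. Let $\hat y_k=y_k-U'E_k'\chi_k$, so that $\hat y_k-y_k=\tilde O(k^{-1})$. Then (6) holds with

$$\rho_k=-U'(E_{k+1}-E_k)'\chi_{k+1}+\tilde O(k^{-3/2}).$$

Since $E_{k+1}-E_k=(W_{k+1}-A_k)/(k+1)$, we get $\|\rho_k\|=(1+\|W_{k+1}\|)\,O(k^{-5/4})$. This is summable w.p.1, because $\mathbf E\|W\|<\infty$. □

For the second step we use the following form of Talagrand's inequality, due to Klein and Rio [KR05, Theorem 1.1(c)]. Let $Y_i$ be finitely many independent zero-mean vectors in a Euclidean space, with $\|Y_i\|\le B$ and $\sum_i\mathbf E\langle f,Y_i\rangle^2\le\nu$ for all unit vectors $f$. Then $Z=\|\sum_iY_i\|$ satisfies

$$\mathbf P(Z\ge\mathbf EZ+x)\le\exp\Big(-\frac{x^2}{2\nu+4B\,\mathbf EZ+3Bx}\Big),\qquad x>0.\tag{7}$$

We also use the dual form of Hardy's inequality [HLP52, Chapter IX],

$$\sum_{i\ge1}\Big\|\sum_{t\ge i}f_t/t\Big\|^2\le4\sum_{t\ge1}\|f_t\|^2.\tag{8}$$

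The truncation below is the one customary in proofs of the Hartman–Wintner theorem.

For a fixed $\delta>0$ and all large $j$, let $T_j=\lceil\delta\log j\rceil$ and $m_j=2^{j-T_j}$.

**Lemma 4.** *Let $\bar X_t$ be the sample averages of i.i.d. zero-mean vectors $X_i$, whose covariance matrix has largest eigenvalue $\sigma_X^2$ and trace $\tau_X^2<\infty$. Then w.p.1,*

$$\limsup_{j\to\infty}\frac1{\sqrt{\log j}}\Big(\sum_{t=m_j}^{2^{j+1}}\|\bar X_t\|^2\Big)^{1/2}\le\sqrt8\,\sigma_X+\tau_X\sqrt\delta.$$

*Proof.* Write $m=m_j$ and $N=2^{j+1}$, and note that $\ell_m$ and $\ell_N$ are both asymptotic to $\log j$. For $i\le N$, let $h_i$ be the vector with entries $1_{\{t\ge i\}}/t$, $m\le t\le N$. The square root in the statement equals $\|\sum_{i\le N}X_ih_i'\|_F$. Moreover, for large $j$,

$$\|h_i\|^2\le\frac2{\max(i,m)},\qquad\sum_{i\le N}\|h_i\|^2=\sum_{t=m}^N\frac1t\le\delta\log j.$$

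Fix $a>\sqrt8\,\sigma_X$, and choose $\eta>0$ so small that

$$\kappa=\frac{a^2}{8\sigma_X^2+16\eta\tau_X\sqrt\delta+12\eta a}>1.$$

Write $X_i=X_i^{(1)}+X_i^{(2)}$, where $X_i^{(1)}$ is $X_i1_{\{\|X_i\|\le\eta\sqrt{i/\ell_i}\}}$ minus its mean.

Consider first $X_i^{(2)}$. The sum of $(i\ell_i)^{-1/2}$ over those $i$ with $\sqrt{i/\ell_i}<x$ is $O(x)$. Therefore

$$\sum_i\frac{\mathbf E\|X_i^{(2)}\|}{\sqrt{i\ell_i}}\le2\,\mathbf E\Big\{\|X_1\|\sum_{i:\ \eta\sqrt{i/\ell_i}<\|X_1\|}\frac1{\sqrt{i\ell_i}}\Big\}<\infty,$$

and so $\sum_i\|X_i^{(2)}\|/\sqrt{i\ell_i}<\infty$ w.p.1. By dominated convergence,

$$\sum_{i\le N}\|X_i^{(2)}\|\|h_i\|\le\sqrt{2\ell_N}\sum_i\frac{\|X_i^{(2)}\|}{\sqrt{i\ell_i}}\min\big(1,\sqrt{i/m}\big)=o(\sqrt{\log j}).$$

Next we apply (7) to $Y_i=X_i^{(1)}h_i'$, with the Frobenius inner product. Since $\ell_i$ and $i/\ell_i$ are nondecreasing, for large $j$ we have

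$$\|Y_i\|_F\le3\eta/\sqrt{\ell_m}\le4\eta/\sqrt{\log j}=B.$$

The covariance of $X_i^{(1)}$ is dominated by that of $X_i$, so $\mathbf EZ\le\tau_X\sqrt{\delta\log j}$. For a matrix $f$ with columns $f_t$ and $\|f\|_F=1$, inequality (8) gives

$$\sum_i\mathbf E\langle f,Y_i\rangle^2\le\sigma_X^2\sum_i\Big\|\sum_{t\ge i}f_t/t\Big\|^2\le4\sigma_X^2.$$

Hence $\mathbf P\big(Z\ge(\tau_X\sqrt\delta+a)\sqrt{\log j}\big)\le j^{-\kappa}$. Apply the Borel–Cantelli lemma, and let $a\downarrow\sqrt8\,\sigma_X$. □

For the third step, let $\mathcal K=\mathbf R(\mathbf E\{D'D\})$ and

$$\Phi(k,m)=(I+D_{k-1}'D_{k-1})^{-1}\cdots(I+D_m'D_m)^{-1}.$$

W.p.1, every $D_t$ vanishes on $\mathcal K^\perp$. Thus each factor of $\Phi(k,m)$ is nonexpansive, maps $\mathcal K$ into itself, and is the identity on $\mathcal K^\perp$. Let $\|\cdot\|_{\mathcal K}$ denote the norm of a restriction to $\mathcal K$. The deterministic part of the next proof is the standard persistence of excitation argument of adaptive identification (cf. [And77]).

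**Lemma 5.** *For every $\delta>0$, we have $\|\Phi(2^j,m_j)\|_{\mathcal K}\to0$ w.p.1.*

*Proof.* We may assume that $\mathcal K\ne\{0\}$. Let $\Gamma_i=\sum_{t\in I_i}D_t'D_t$. Call the block $I_i$ *good* if

$$\operatorname{tr}\Gamma_i\le R,\qquad w'\Gamma_iw\ge\kappa\|w\|^2\quad\text{for all }w\in\mathcal K,$$

where the constants $R,\kappa>0$ are chosen below.

We first show that a good block contracts. Take a unit vector $w\in\mathcal K$, and let

$$w_t=\Phi(t,2^i)w,\qquad\Lambda^2=\sum_{t\in I_i}\|D_tw_{t+1}\|^2.$$

Since $w_{t+1}-w_t=-D_t'D_tw_{t+1}$, the Cauchy–Schwarz inequality gives $\|w_{t+1}-w\|\le\sqrt R\,\Lambda$ for $t\in I_i$. Hence

$$\sqrt\kappa\le\Big(\sum_{t\in I_i}\|D_tw\|^2\Big)^{1/2}\le\Lambda+R\Lambda.$$

By Lemma 1 with $c=0$, we have $\|w_{2^{i+1}}\|^2\le1-2\Lambda^2$. Thus, for a good block,

$$\|\Phi(2^{i+1},2^i)\|_{\mathcal K}\le\exp\big(-\kappa/(1+R)^2\big).\tag{9}$$

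We now count the good blocks among $I_i$, $j-T_j\le i<j$. Apply Lemma 4 to the entries of $D$. It yields a constant $C$ such that, w.p.1, the traces of these $T_j$ blocks sum to at most $CT_j$ for large $j$. With $R=4C$, at most $T_j/4$ of them violate the trace condition.

For the second condition, let $S_t=tD_t$, and let $\bar S_i$ be the average of $S_t$ over $t\in I_i$. In the positive semidefinite order,

$$\Gamma_i\succeq4^{-i-1}\sum_{t\in I_i}S_t'S_t\succeq4^{-i-1}\sum_{t\in I_i}(S_t-\bar S_i)'(S_t-\bar S_i)=:\tilde\Gamma_i.$$

The matrix $\tilde\Gamma_i$ depends only on the samples with index in $I_i$, so these matrices are independent. By Donsker's theorem, they converge in distribution to

$$\frac14\int_0^1(\mathcal B(s)-\bar{\mathcal B})'(\mathcal B(s)-\bar{\mathcal B})\,ds,$$

where $\mathcal B$ is a matrix Brownian motion with the covariance of $D$, and $\bar{\mathcal B}=\int_0^1\mathcal B(s)\,ds$.

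This limit is positive definite on $\mathcal K$ w.p.1. Indeed, if its quadratic form vanishes at $w$, then $\mathcal B(s)w$ is constant on $[0,1]$. But w.p.1 the sums $\sum(\Delta\mathcal B)'(\Delta\mathcal B)$ over dyadic partitions converge to $\mathbf E\{D'D\}$, so $w\in\mathcal K^\perp$.

Choose $\pi\in(0,1)$ with $2\pi^{1/4}\le e^{-2/\delta}$. By the above, there is $\kappa>0$ such that, for large $i$, the smallest eigenvalue of $\tilde\Gamma_i$ on $\mathcal K$ is below $\kappa$ with probability at most $\pi$. The probability that this happens for at least $T_j/4$ of the $T_j$ blocks is at most $2^{T_j}\pi^{T_j/4}\le j^{-2}$. By the Borel–Cantelli lemma, w.p.1 at least $T_j/2$ blocks are good for all large $j$. The result follows from (9). □

*Proof of Proposition 4.* Define $\bar y_1=0$ and

$$\bar y_{k+1}=\bar y_k-D_k'(D_k\bar y_{k+1}-d_k).\tag{10}$$

Then $\bar y_k\in\mathcal K$ for all $k$. By (6), $\|\hat y_{k+1}-\bar y_{k+1}\|\le\|\hat y_k-\bar y_k\|+\|\rho_k\|$, so Lemma 3 gives

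$$\sup_k\|x_k-U\bar y_k\|<\infty\qquad\text{w.p.1.}\tag{11}$$

Fix $\delta>0$. For $k\in I_j$, write $\bar y_k=\Phi(k,m_j)\bar y_{m_j}+w_k$, where $w_k$ solves (10) starting from $w_{m_j}=0$. By Lemmas 1 and 4, with $\tau^2=\mathbf E\|d\|^2$,

$$\|w_k\|\le\Big(\frac12\sum_{t=m_j}^{2^{j+1}}\|d_t\|^2\Big)^{1/2}\le\big(2\sigma+\tau\sqrt\delta+o(1)\big)\sqrt{\log j}.$$

Hence $\mu_j=\max_{k\in I_j}\|\bar y_k\|/\sqrt{\log j}$ satisfies

$$\mu_j\le\|\Phi(2^j,m_j)\|_{\mathcal K}\,\mu_{j-T_j}+2\sigma+\tau\sqrt\delta+o(1).$$

The coefficient of $\mu_{j-T_j}$ tends to 0 by Lemma 5. It follows by induction that $\{\mu_j\}$ is bounded, and then that $\limsup_j\mu_j\le2\sigma+\tau\sqrt\delta$. Letting $\delta\downarrow0$ and using (11), we obtain the first claim.

Since $E_k$ and $c_k$ are $O(\sqrt{\ell_k/k})$ and $u_k=O(\sqrt{\ell_k})$, the second claim follows from Lemma 2 with $h_k=\ell_k/\sqrt k$. □

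**3.3. Convergence of iterates.** Let $\mathcal L$ be the smallest linear space of matrix-vector pairs that contains $(D,d)$ w.p.1. Equivalently, $\mathcal L$ is the range of the covariance of $(D,d)$.

**Proposition 5 (Criterion for Convergence of Iterates).** *Let the hypotheses of Prop. 4 hold. If there is a vector $y$ such that*

$$M'(My-g)=0\qquad\text{for all }(M,g)\in\mathcal L,\tag{12}$$

*then $\{x_k\}$ converges w.p.1 to a solution of $Ax=b$. Otherwise, w.p.1, $\{x_k\}$ does not converge.*

For example, (12) holds if $Q'WU=0$ w.p.1, which includes the case $WU=0$ of samples that vanish on $\mathbf N(A)$. It also holds if some fixed $x$ satisfies $Wx=v$ w.p.1.

We will repeatedly use the following consequence of the Hewitt–Savage zero-one law.

**(Z)** Let $\gamma>0$, and let each event $C_N$ be determined by the partial sums, with index at least $\gamma N$, of a given i.i.d. sequence. Then the event that infinitely many $C_N$ occur is invariant under finite permutations, so its probability is 0 or 1. It is 1 if $\limsup_N\mathbf P(C_N)>0$.

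**Lemma 6.** *Let $\bar X_k$ be the sample averages of i.i.d. zero-mean vectors with finite covariance. Let $\psi$ be a continuous function from $[\gamma_1,\gamma_2]\subset(0,\infty)$ into the range of this covariance. Let $\mathcal N$ be an infinite set of positive integers, possibly random but independent of $\{\bar X_k\}$. Then w.p.1 there is a subsequence of $\mathcal N$ along which*

$$\max_{\gamma_1N\le k\le\gamma_2N}\big\|\sqrt N\,\bar X_k-\psi(k/N)\big\|\to0.$$

*Proof.* By conditioning, we may take $\mathcal N$ to be nonrandom. Brownian motion with the given covariance has positive probability of staying within any given distance of $s\psi(s)$ on $[\gamma_1,\gamma_2]$. By Donsker's theorem, for each $\epsilon>0$ the probability that the maximum is below $\epsilon$ is bounded away from 0 for large $N$. Apply (Z) with $\epsilon=1,1/2,1/3,\dots$. □

*Proof of Proposition 5.* Suppose that (12) holds. Since $(D_k,d_k)\in\mathcal L$, Eq. (6) shows that $\Delta_k=\hat y_k-y$ satisfies

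$$\Delta_{k+1}=(I+D_k'D_k)^{-1}(\Delta_k+\rho_k).$$

The component of $\Delta_k$ in $\mathcal K^\perp$ converges, because $\{\rho_k\}$ is summable. For $k\ge m$, the component in $\mathcal K$ has norm at most

$$\|\Phi(k,m)\|_{\mathcal K}\|\Delta_m\|+\sum_{t\ge m}\|\rho_t\|.$$

Letting $k\to\infty$ and then $m\to\infty$, we see from Lemma 5 that this component tends to 0. Thus $y_k$ converges. Since $z_k\to0$, the iterates converge to a solution.

Conversely, fix a countable dense subset of $\mathcal L$. By Lemma 6, w.p.1, for each $(M,g)$ in this subset there is a sequence of $N$ along which $\sqrt N(D_k,d_k)\to(M,g)$, uniformly for $N\le k\le2N$. Suppose that $x_k$ converges on such a path, so that $\hat y_k$ has a limit $y$. Summing (6) over $N\le k<2N$ gives

$$\hat y_{2N}-\hat y_N\to-M'(My-g)$$

along that sequence. Hence $M'(My-g)=0$, and (12) follows by continuity. □

## 4. Examples of divergence and sharpness

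We now show that the preceding conditions and rates cannot be improved in general. In Sections 4.1 and 4.2 we use the system

$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad b=0,\qquad A_k=\begin{bmatrix}1&a_k\\0&s_k\end{bmatrix},\quad b_k=\begin{bmatrix}0\\e_k\end{bmatrix}.\tag{13}$$

Here $x^*=0$, $x_k=(z_k,y_k)'$, and $\|Ax_k-b\|=|z_k|$. Equation (4) becomes

$$a_ky_{k+1}=z_k-2z_{k+1},\tag{14}$$

$$(1+s_k^2)\,y_{k+1}=y_k+s_ke_k+a_k(z_{k+1}-z_k).\tag{15}$$

The product $s_ke_k$ drives $y_k$ along the nullspace, and $a_k$ transfers $y_k$ to the residual.

**4.1. General estimates.** The next proposition is the converse of Prop. 1.

**Proposition 6 (Sharpness of the Pathwise Criterion).** *Let $\alpha_k\downarrow0$, let $\eta_k\in[0,1]$ tend to 0, and put $\bar H_k=(1+\sum_{t\le k}\eta_t^2)^{1/2}$. If $\alpha_k\bar H_k\not\to0$, then for every $x_1$ there are estimates (13) with $\|A_k-A\|\le\alpha_k$ and $\|c_k\|\le\eta_k$, for which $Ax_k-b\not\to0$.*

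*Proof.* The hypothesis implies that $\bar H_k\to\infty$. So we can choose $\kappa>0$ and $0=N_0<N_1<\cdots$ such that, for $j\ge1$,

$$\alpha_{N_j}\bar H_{N_j}\ge\kappa,\qquad\sum_{N_{j-1}<t<N_j}\eta_t^2\ge\tfrac12\bar H_{N_j}^2.$$

For $N_{j-1}<t<N_j$, let

$$a_t=0,\qquad s_t=\kappa\eta_t/\bar H_{N_j},\qquad e_t=\pm\eta_t,$$

where the sign is that of $y_{N_{j-1}+1}$, and is positive if this number is 0. Then $s_t\le\alpha_{N_j}\le\alpha_t$, and the sum of $s_t^2$ over the interval is at most $\kappa^2$. By (15),

$$|y_{N_j}|\ge e^{-\kappa^2}\sum_{N_{j-1}<t<N_j}s_t\eta_t\ge\tfrac12\kappa e^{-\kappa^2}\bar H_{N_j}.$$

At $t=N_j$, let $a_t=\alpha_t$ and $s_t=e_t=0$. Then $|a_ty_t|\ge\frac12\kappa^2e^{-\kappa^2}$. On the other hand, (14) and (15) give

$$a_ty_t=z_t-2z_{t+1}-a_t^2(z_{t+1}-z_t).$$

Hence $z_k\not\to0$. □

Taking $\alpha_k=\eta_k=\epsilon k^{-1/4}$, with any $\epsilon\in(0,1]$, shows that $o(k^{-1/4})$ cannot be replaced by $O(k^{-1/4})$ in Prop. 1.

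**Example 1 (Condition (3) with $q=1$).** For $j\ge1$, let $t_j$ be uniformly distributed on $I_j$. In (13), let $a_1=s_1=e_1=0$, and for $k\ge2$ let

$$s_k=(k\log k)^{-1/2},\qquad e_k=k^{-1/2},\qquad a_k=\begin{cases}(\log k)^{-1/2}&\text{if }k\in\{t_1,t_2,\dots\},\\0&\text{otherwise.}\end{cases}$$

The estimates converge on every path, and (3) holds with $q=1$, since $\mathbf Ea_k^2\le2/(k\log k)$.

Suppose that $z_k\to0$ on some path. The product $\pi_k=\prod_{t<k}(1+s_t^2)$ has exact order $\log k$, and (15) gives

$$\pi_{k+1}y_{k+1}=y_1+\sum_{t\le k}\pi_ts_te_t+\sum_{t\le k}\pi_ta_t(z_{t+1}-z_t).$$

The first sum has exact order $(\log k)^{3/2}$. The second is $\sum_{j\le\log_2k}o(\sqrt j)=o((\log k)^{3/2})$. Hence $y_{k+1}$ has exact order $\sqrt{\log k}$, and $a_ky_{k+1}$ is bounded away from 0 along $k=t_j$ for large $j$. This contradicts (14). Thus the residual fails to converge to 0 on every path, and Prop. 2 does not extend to $q=1$.

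**4.2. Sample averages.** The preceding constructions change the estimates abruptly and at chosen times, which sample averages cannot do. Nevertheless, sample averages have the same threshold.

**Example 2 (I.i.d. Samples).** Let $\xi_t$ be i.i.d. copies of a symmetric integrable random variable $\xi$. Let $\zeta_t$ be i.i.d. symmetric random signs, independent of $\{\xi_t\}$. Take

$$W_t=\begin{bmatrix}1&\xi_t\\0&\zeta_t\end{bmatrix},\qquad v_t=\begin{bmatrix}0\\\xi_t\end{bmatrix}.$$

Assumption 1 holds. The estimates have the form (13), with $a_k=e_k=S_k/k$, where $S_k=\xi_1+\dots+\xi_k$, and with $s_k$ equal to the average of $\zeta_1,\dots,\zeta_k$.

**Proposition 7 (Sharpness of the Moment Threshold and the Rates).** *In Example 2, the following hold for every $x_1$.*

*(a) If $p\in(1,2)$ and $\mathbf E|\xi|^p=\infty$, then w.p.1,*

$$\limsup_{k\to\infty}k^{3/2-2/p}\|Ax_k-b\|=\infty.$$

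*In particular, the residuals are unbounded w.p.1 if $\mathbf E|\xi|^{4/3}=\infty$.*

*(b) If $0<\mathbf E\xi^2<\infty$, then w.p.1,*

$$\limsup_{k\to\infty}\frac{\sqrt k}{\log\log k}\|Ax_k-b\|>0.$$

Together with Prop. 3, this shows that the residuals in Example 2 converge to 0 if and only if $\mathbf E|\xi|^{4/3}<\infty$.

The idea is that a large value of $S_N$ often persists over the window $J_N=\{N,\dots,N+\lfloor N/2\rfloor\}$. That is long enough for $y_k$ to grow and affect the residual.

**Lemma 7.** *In Example 2, let $\{\lambda_N\}$ be a positive nondecreasing sequence such that, w.p.1, $S_N\ge2\lambda_N$ infinitely often. Then, w.p.1, for infinitely many $N$,*

$$\max_{k\in J_N}|z_k|\ge\frac{\lambda_N^2}{156\,N^{3/2}}.$$

*Proof.* Let $L_m$ be a median of $\max_{t\le m}|S_t|$. We first claim that, w.p.1,

$$S_N\ge\lambda_N+L_{\lfloor N/2\rfloor}\quad\text{infinitely often.}\tag{16}$$

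If $L_m\le\lambda_{2m}$ for all large $m$, this follows from the hypothesis. Otherwise, $L_m>\lambda_{2m}$ for infinitely many $m$. For such $m$, Lévy's inequality and symmetry give

$$\tfrac12\le\mathbf P\Big(\max_{t\le m}|S_t|\ge L_m\Big)\le2\,\mathbf P(|S_m|\ge L_m)=4\,\mathbf P(S_m\ge L_m).$$

Hence $\mathbf P(S_{2m}\ge\lambda_{2m}+L_m)\ge\mathbf P(S_{2m}\ge2L_m)\ge1/64$, and (16) follows from (Z).

For any $N_0\ge2$, the first $N\ge N_0$ at which the inequality in (16) holds is a finite stopping time. With conditional probability at least $1/2$, the walk moves by at most $L_{\lfloor N/2\rfloor}$ during the next $\lfloor N/2\rfloor$ steps. Since $N_0$ is arbitrary, the set

$$\mathcal N=\Big\{N:\ \min_{k\in J_N}S_k\ge\lambda_N\Big\}$$

is infinite with probability at least $1/2$, and hence w.p.1 by (Z). This set is independent of $\{\zeta_t\}$. Lemma 6 with $\psi\equiv3/2$ therefore shows that, w.p.1, there are infinitely many $N$ with

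$$a_k\ge\mu:=\frac{\lambda_N}{2N},\qquad\frac1{\sqrt N}\le s_k\le\frac2{\sqrt N},\qquad\text{for all }k\in J_N.\tag{17}$$

Fix a large $N$ satisfying (17). Let $\bar N$ be the last index of $J_N$, and let $Z=\max_{k\in J_N}|z_k|$. By (14), $|y_k|\le3Z/\mu$ for $N<k\le\bar N$. Summing (15) over $N<k<\bar N$ gives

$$\sum s_ka_k=y_{\bar N}-y_{N+1}+\sum s_k^2y_{k+1}-\sum a_k(z_{k+1}-z_k).\tag{18}$$

The left side is at least $\sqrt N\mu/3$. On the right side, the first two terms contribute at most $6Z/\mu$. So does the third, since $\sum s_k^2\le2$. By summation by parts, the last term has magnitude at most

$$Z\Big(2\max_{k\in J_N}|a_k|+\sum_{k\in J_N}|a_k-a_{k-1}|\Big).$$

The factor in parentheses is bounded as $N\to\infty$, by the strong law of large numbers and the identity $a_k-a_{k-1}=(\xi_k-a_{k-1})/k$. Since $\mu\le a_N\to0$, the last term is at most $Z/\mu$ for large $N$.

Thus (18) yields $\sqrt N\mu/3\le13Z/\mu$, which is the required bound. □

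*Proof of Proposition 7.* (a) Since $\mathbf E|\xi|^p=\infty$, the second Borel–Cantelli lemma gives $\limsup_N|\xi_N|/N^{1/p}=\infty$ w.p.1. Hence $\limsup_N|S_N|/N^{1/p}=\infty$ w.p.1. By symmetry and the zero-one law, the same holds with $S_N$ in place of $|S_N|$. Apply Lemma 7 with $\lambda_N=KN^{1/p}$, for each positive integer $K$.

(b) By the law of the iterated logarithm, Lemma 7 applies with $\lambda_N=\frac12(N\ell_N\,\mathbf E\xi^2)^{1/2}$. □

**4.3. Exact growth of the iterates.** We finally return to an arbitrary singular system, and show that the constant in Prop. 4 is attained.

**Proposition 8 (Law of the Iterated Logarithm for the Iterates).** *In addition to the hypotheses of Prop. 4, assume that $D$ and $d$ are independent, and that the entries of $D$ have a nonsingular covariance matrix. Then*

$$\limsup_{k\to\infty}\frac{\|x_k\|}{\sqrt{\log\log k}}=2\sigma\qquad\text{w.p.1.}$$

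*Proof.* By Prop. 4 and (11), it suffices to prove the lower bound for $\bar y_k$ when $\sigma>0$. Choose unit vectors $w$ and $\omega$ of the dimension of $d$, with $\mathbf E(\omega'd)^2=\sigma^2$. Fix $\theta\in(1/2,1)$, $\gamma\in(0,1)$, and $\nu>0$. Define

$$f(s)=\frac{\sqrt{2\theta-1}}\theta\,s^{\theta-1},\qquad F(s)=\nu+\int_\gamma^sf^2,\qquad\phi(s)=\frac{f(s)}{\sqrt{2F(s)}}\quad(s\ge\gamma).$$

We use Strassen's theorem [Str64]. Let $\varphi$ be absolutely continuous on $[0,1]$, with $\varphi(0)=0$ and $\int_0^1\dot\varphi^2\le1$. Then, w.p.1, along some sequence of $N$, the partial sums of i.i.d. variables with mean 0 and variance 1, divided by $\sqrt{2N\ell_N}$, approach $\varphi(k/N)$ uniformly in $k\le N$.

The function $\varphi(s)=sf(s)$ satisfies these conditions. So, along a sequence of $N$ determined by $\{d_k\}$,

$$\omega'd_k=\sigma\sqrt{2\ell_N/N}\,\big(f(k/N)+o(1)\big),$$

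uniformly for $\gamma N\le k\le N$. By Lemma 6 and the assumptions on $D$, along a further subsequence we also have, uniformly in the same range,

$$D_k=N^{-1/2}\big(\phi(k/N)\,\omega w'+o(1)\big).$$

In this range, $d_k=O(\sqrt{\ell_N/N})$, and $\|\bar y_k\|\le(2\sigma+o(1))\sqrt{\ell_N}$ by Prop. 4 and (11). Hence, by (10), the numbers $Y_k=w'\bar y_k/\sqrt{\ell_N}$ satisfy

$$\Big(1+\frac{\phi(k/N)^2}N\Big)Y_{k+1}=Y_k+\frac{\sqrt2\,\sigma\,\phi(k/N)f(k/N)+o(1)}N.$$

Solving this recursion and passing to Riemann integrals, we obtain

$$Y_N=e^{-\int_\gamma^1\phi^2}\,Y_{\lceil\gamma N\rceil}+\sqrt2\,\sigma\int_\gamma^1\phi(s)f(s)\,e^{-\int_s^1\phi^2}ds+o(1).$$

Since $\phi^2=\dot F/(2F)$, we have $e^{-\int_s^1\phi^2}=\sqrt{F(s)/F(1)}$. Therefore

$$Y_N\ge-2\sigma\sqrt{\frac\nu{F(1)}}+\sigma\,\frac{F(1)-\nu}{\sqrt{F(1)}}+o(1).$$

Let $\nu\downarrow0$, then $\gamma\downarrow0$, and then $\theta\downarrow1/2$, along countable sets. Since $\int_0^1f^2=1/\theta^2$, the lower bound tends to $2\sigma$. □

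Proposition 8 applies to the numerical experiment of [WB13, Example 15(i)]. There $A=\operatorname{diag}(1/2,0)$, $x^*=(2,0)'$, and all entries of the samples carry independent Gaussian noise of variance $0.1$. Thus $\sigma^2=1/2$, and

$$\limsup_{k\to\infty}\frac{\|x_k\|}{\sqrt{\log\log k}}=\sqrt2\qquad\text{w.p.1.}$$

This proves the divergence observed in that experiment and gives its exact rate.

## 5. Concluding remarks

The residuals of iteration (1) are controlled by the product of two quantities: the current error in $A_k$, and the distance that the iterates have drifted along $\mathbf N(A)$. Errors of order $k^{-1/4}$ can produce a drift of order $k^{1/4}$, and this balance accounts for the moment threshold $4/3$. Under finite variance, the noise in $A_k$ also limits the drift, which is at most of order $\sqrt{\log\log k}$. Table 1 collects the results.

Propositions 1 and 2 allow arbitrary dependence among the estimates. The sharp rates and the criterion for convergence of the iterates have been proved only for i.i.d. samples, and their extension to Markov chain sampling is left open.

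**Table 1.** *Almost sure behavior of the residuals of iteration (1)*

| Estimates | Residuals | Sharpness | References |
|---|---|---|---|
| Errors $o(k^{-1/4})$ | Converge to 0 | May fail for $O(k^{-1/4})$ | Props. 1, 6 |
| Condition (3), $q>1$ | Converge to 0 | May fail for $q=1$ | Prop. 2, Example 1 |
| I.i.d., finite moment of order $4/3$ | Converge to 0 | May be unbounded without it | Props. 3, 7 |
| I.i.d., finite moment of order $p\in(4/3,2)$ | $o(k^{2/p-3/2})$ | May fail without it | Props. 3, 7 |
| I.i.d., finite variance | $O(k^{-1/2}\log\log k)$ | Order attained | Props. 4, 7 |
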